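# Non-marked intensity ratios and the number of covariates needed to replace a mark

Claude

*Autonomous unpublished manuscript*

**Abstract.** A marked ratio model selects the type of an event and then its mark by two successive multinomial logistic rules. Muni Toke and Yoshida (2020b) found that it predicts market orders better than a non-marked ratio model. We determine how large its likelihood advantage can be, and how many additional covariates remove it. We fix at least two types and $K\ge2$ marks, and let the marks depend on $d$ covariates in $[-1,1]$, with coefficients bounded by a fixed constant. The non-marked model may use any functions of the current covariates and of the past events, chosen without knowledge of the true model. With $\exp(o(\sqrt d))$ such functions, its worst-case loss of quasi-log-likelihood per event tends to $\log K$, the largest possible value. For every $\varepsilon\in(0,\log K)$, $\exp(\Theta(\sqrt d))$ functions are necessary and sufficient to bring this loss down to $\varepsilon$. The lower bound comes from explicit models that satisfy the assumptions of Muni Toke and Yoshida. With two sides and two marks, they include cases where the marked model predicts sign and aggressiveness almost perfectly, while the non-marked model, fitted by quasi-maximum likelihood, predicts aggressiveness hardly better than a coin.

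## 1 Introduction

A market order sent to a limit order book has a side, bid or ask, and it is called aggressive if it changes the price. The arrival rate of these orders varies a great deal during the day. The ratio model of Muni Toke and Yoshida (2020a) handles this by giving all intensities one unspecified baseline, which cancels when they are divided by their sum. What remains is a multinomial logistic law for the type of the next event. Muni Toke and Yoshida (2020b) add a second logistic step for a mark, such as aggressiveness, and prove that their estimators are asymptotically normal.

The natural competitor of this marked model is the non-marked model in which every pair (type, mark) is a type of its own. Remark 1 of Muni Toke and Yoshida (2020b) argues that the two models differ, and their Table 2 reports prediction accuracies of 0.667 and 0.533 on Euronext data. Gyotoku et al. (2025) observe in simulations that two steps also do better than one when the ratios are neural networks. Two questions remain. How large can the advantage of the marked model be? Does it survive when the non-marked model receives many more covariates?

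Lower bounds for arbitrary covariates have been studied in learning theory. The closest to ours is that of Daniely et al. (2014), on learning a halfspace of margin $\gamma$ by minimizing a convex loss. They show that a little label noise defeats any family of $\exp(o(\gamma^{-1/8}))$ features. Rare noisy observations keep the fitted function small, and after symmetrization it behaves like a polynomial that cannot vary quickly. We borrow this scheme, but cannot use their noise, since our marks must follow a logistic law exactly. Klivans and Sherstov (2010) show that uniform approximation of all conjunctions of $d$ bits needs $2^{\Omega(\sqrt d)}$ functions. A good likelihood does not require uniform approximation, and is closer to the one-sided approximation of Kanade and Thaler (2014). Bun and Juvekar (2026) prove that intersections of two halfspaces have exponential sign rank. This points to an exponential bound in our problem, but for small errors and exponentially large coefficients. The softmax bottleneck of Yang et al. (2018) is a different obstruction, which needs many classes, whereas four suffice here.

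In this work we answer both questions in the worst case, for fixed numbers of types and marks. Let there be $K$ marks, depending on $d$ covariates in $[-1,1]$ with coefficients in $[-B,B]$, where $B\le1$ and $Bd$ is large. Ignoring these covariates costs at most $\log K$ per event. We show that no list of $\exp(c\sqrt{Bd})$ covariates fixed in advance guarantees a cost below $\log K-\varepsilon$. Conversely, some list of $d\exp(C\sqrt{Bd})$ covariates guarantees a cost of at most $\varepsilon$. Here $c$ and $C$ depend on $\varepsilon$. In our examples the fitted non-marked model is close to the model that ignores the mark covariates. The step that gives the full constant $\log K$ is a law for the scores of the marks in which one mark clearly leads, but the other scores almost never reveal whether a given mark is the leader.

Section 2 defines the two models. Section 3 states the lower bound (Theorem 3.1) and the upper bound (Theorem 3.2), and Section 4 applies the former to the prediction of market orders. The theorems are proved in Appendices A and B. Appendix C recalls two classical facts.

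## 2 Two-step ratio models and their non-marked competitors

Let $\mathbb I=\{0,\dots,I-1\}$ be the set of types and $\mathbb K=\{0,\dots,K-1\}$ the set of marks, with $I,K\ge2$. In the marked ratio model, the process $N^{i,k}$ counting events of type $i$ and mark $k$ has intensity
$$
\lambda^{i,k}(t)=\lambda_0(t)\exp\big(\vartheta^i\cdot X(t)\big)\,q_i^k(Y^i(t)),\qquad
q_i^k(y^i)=\frac{\exp(\rho^{i,k}\cdot y^i)}{\sum_{l\in\mathbb K}\exp(\rho^{i,l}\cdot y^i)},
$$
with $\rho^{i,0}=0$. The baseline $\lambda_0$ and the covariates $X$ and $Y=(Y^i)_{i\in\mathbb I}$ are predictable. The first coordinate of $X$ is $1$. Put $\theta^i=\vartheta^i-\vartheta^0$. An event occurring in state $(x,y)$ has label $(i,k)$ with probability
$$
p^{i,k}=r^i(x)\,q_i^k(y^i),\qquad r^i(x)=\frac{\exp(\theta^i\cdot x)}{\sum_{i'\in\mathbb I}\exp(\theta^{i'}\cdot x)}. \tag{2.1}
$$

We write $\mathcal M(d,B)$ for the class of these models in which $Y^i(t)\in[-1,1]^d$ and $\rho^{i,k}\in[-B,B]^d$ for all $i,k$. In this class we also require that $(\lambda_0,X,Y)$ and the increments of $N$ be jointly stationary on $\mathbb R$, and that the total intensity $\Lambda=\sum_{i,k}\lambda^{i,k}$ have finite positive mean.

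Let $W(t)=(N_{t-}-N_{t-s})_{s>0}$ be the record of past events seen from time $t$, and let $\xi(t)=(X(t),Y(t),W(t))$. A *dictionary of size $m$* is a measurable map $Z$ from the states $\xi=(x,y,w)$ to $\mathbb R^m$. The associated non-marked ratio model has covariates $\varphi(\xi)=(x,Z(\xi))$ and ratios
$$
\tilde p^{i,k}(\xi)=\frac{\exp\big(\tilde\vartheta^{i,k}\cdot\varphi(\xi)\big)}{\sum_{i',l}\exp\big(\tilde\vartheta^{i',l}\cdot\varphi(\xi)\big)}. \tag{2.2}
$$
No bound is imposed on $Z$ or on $\tilde\vartheta$.

**Remark 1.** A dictionary may contain the last trade sign, stationary Hawkes covariates with given kernels, and any nonlinear combination of these with $X(t)$ and $Y(t)$. It may not use the true parameter or the past values of $Y$. Some such restriction is necessary, since otherwise the fitted values of $\log q_i^k$ could themselves be taken as covariates. In particular, our lower bound does not concern neural networks with trained hidden layers.

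## 3 Quasi-likelihood loss of non-marked ratio models

### 3.1 Loss per event

Let $\bar E[g]=E[\Lambda(0)g(\xi(0))]/E[\Lambda(0)]$ be the mean of $g$ at a typical event. The quasi-log-likelihood of (2.2) is
$$
\tilde{\mathbb H}_T=\sum_{i,k}\int_0^T\log\tilde p^{i,k}(\xi(t))\,dN^{i,k}_t .
$$
Its expectation is $-TE[\Lambda(0)]\,\mathcal L(\tilde p)$, where
$$
\mathcal L(\tilde p)=\bar E\Big[-\sum_{i,k}p^{i,k}\log\tilde p^{i,k}\Big].
$$
The loss per event with respect to the marked model is therefore
$$
\mathcal D(\tilde p)=\mathcal L(\tilde p)-\mathcal L(p)=\bar E\big[\mathrm{KL}(p\,\|\,\tilde p)\big],
$$
where KL is the Kullback–Leibler divergence. We study
$$
\mathcal G(m)=\inf_{Z\text{ of size }m}\ \sup_{\mathcal M(d,B)}\ \inf_{\tilde\vartheta}\ \mathcal D(\tilde p).
$$

For a positive probability vector $\pi$ on $\mathbb K$, the ratios
$$
\bar p^{i,k}(x)=r^i(x)\,\pi^k
$$
ignore $Y$, and they belong to (2.2) for every dictionary. Let $H$ denote Shannon entropy. When $\pi$ is uniform, $\mathrm{KL}(p\|\bar p)=\sum_ir^i(\log K-H(q_i))$. Hence
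$$
\mathcal G(m)\le\mathcal G(0)\le\log K. \tag{3.1}
$$

### 3.2 Lower and upper bounds

Theorem 3.1 of Muni Toke and Yoshida (2020b) gives asymptotic normality, with convergence of moments, for the estimators of $(\theta,\rho)$ on bounded open convex parameter sets. It assumes the following.

**[M1]** $(\lambda_0,X,Y)$ is stationary, and $\lambda_0(0)$, $e^{|X_j(0)|}$ and $e^{|Y^i_j(0)|}$ have moments of all orders.

**[M2]** The $\alpha$-mixing coefficient of $(\lambda_0,X,Y)$ decays faster than every power.

**[M3]** The information matrices of $\theta$ and of each $\rho^i$ are positive definite, uniformly on the parameter sets.

Our first result says that (3.1) is nearly attained by models satisfying these conditions, even against very large dictionaries.

**Theorem 3.1.** *Fix $I,K\ge2$, a parameter $\theta$, a positive probability vector $\pi$, a number $\varepsilon\in(0,1)$, and a finitely supported law for $X$ with invertible second moment matrix. There is $c>0$, depending only on these data, with the following property. Whenever $0<B\le1$ and $Bd\ge1/c$, there is a finite family $(P_\omega)$ of models in $\mathcal M(d,B)$, with this $\theta$ and this law of $X$, such that:*

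*(i) Each $P_\omega$ satisfies* [M1]–[M3] *and has $\Lambda=1$. The vectors $Y^i(0)$ take values in $\{-1,1\}^d$, $Y(0)$ is independent of $X(0)$, and for all $i,k$*
$$
\bar E\big[\max_l q_i^l\big]\ge1-\varepsilon,\qquad \big|\bar E[q_i^k]-\pi^k\big|\le\varepsilon .
$$

*(ii) Let $Z$ be any dictionary of size $m\le\exp(c\sqrt{Bd})$. For a proportion at least $1-\varepsilon$ of the indices $\omega$, every $\tilde p$ of the form (2.2) satisfies, under $P_\omega$,*
$$
\mathcal D(\tilde p)\ge H(\pi)-\varepsilon \tag{3.2}
$$
*and*
$$
\mathcal L(\tilde p)\le\mathcal L(\bar p)+c\quad\Longrightarrow\quad\bar E\big[|\tilde p-\bar p|_1\big]\le\varepsilon. \tag{3.3}
$$

The models $P_\omega$ differ only by permutations and sign changes of the coordinates of $Y$. Since (3.2) holds for all $\tilde\vartheta$, it applies to every estimator and every sample size. It also applies after selection among the covariates of $Z$ by an information criterion.

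The scale $\sqrt{Bd}$ is the right one.

**Theorem 3.2.** *Fix $I,K\ge2$ and $\varepsilon\in(0,1)$. There is $C$ such that, whenever $Bd\ge1$, some dictionary of at most $d\exp(C\sqrt{Bd})$ bounded functions of $y$ has the following property. For every $\theta$ and every $\rho$ with coordinates in $[-B,B]$, there is $\tilde\vartheta$ such that $\mathrm{KL}(p\|\tilde p)\le\varepsilon$ for all $x$ and all $y\in[-1,1]^{Id}$.*

**Corollary 3.3.** *Fix $I,K\ge2$ and $\varepsilon\in(0,\log K)$, and let $m(\varepsilon)$ be the least $m$ with $\mathcal G(m)\le\varepsilon$. There are $c,C>0$ such that, for $B\le1$ and $Bd\ge1/c$,*
$$
\exp(c\sqrt{Bd})\le m(\varepsilon)\le d\exp(C\sqrt{Bd}).
$$
*For any fixed $B>0$ and $d\to\infty$, we have $\log m(\varepsilon)\asymp\sqrt d$, and*
$$
\mathcal G(m_d)\to\begin{cases}\log K&\text{if }\ \log m_d/\sqrt d\to0,\\[2pt] 0&\text{if }\ \log m_d/\sqrt d\to\infty.\end{cases}
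$$

*Proof.* Apply Theorem 3.1 with $\pi$ uniform and an arbitrarily small tolerance, together with (3.1) and Theorem 3.2. For $B>1$, use $\mathcal M(d,1)\subset\mathcal M(d,B)$. ∎

**Example 1.** The following informal picture may help in reading the proofs. Take $I=K=2$, $r^0=r^1=1/2$ and $\rho^{0,1}=0$, and put $s=\rho^{1,1}\cdot y^1\in[-Bd,Bd]$. The non-marked model has to reproduce
$$
\log\frac{p^{1,1}}{p^{0,0}}=\log2-\log(1+e^{-s})
$$
by a linear combination of its covariates. For $s>0$, both labels have appreciable probability, so errors of either sign are penalized. A few observations with large positive $s$ thus keep the fit bounded on a long interval. A polynomial bounded on $[0,Bd]$ needs degree of order $\sqrt{Bd}$ to vary by a constant near $0$. A polynomial of much lower degree gives the label $(1,1)$ nearly the same odds on both sides of $s=0$.

## 4 Predicting sign and aggressiveness of market orders

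Let $I=K=2$, the type being the side of a market order and the mark its aggressiveness. As in Muni Toke and Yoshida (2020b), a model is fitted on $[0,T]$ and then predicts the label with the largest ratio. Accuracy is measured at a typical event of an independent sample. The marked model is fitted by quasi-maximum likelihood. The non-marked model is fitted by maximizing $\tilde{\mathbb H}_T$ on a compact set that contains a parameter giving $\bar p$.

**Corollary 4.1.** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that, for $B\le1$ and $Bd\ge1/c$, some finite family of models in $\mathcal M(d,B)$ satisfying* [M1]–[M3] *has the following property. Let $Z$ be a dictionary of size at most $\exp(c\sqrt{Bd})$, integrable under each model. For a proportion at least $1-\varepsilon$ of the models, with probability tending to one as $T\to\infty$:*

*(a) the fitted marked model predicts side and aggressiveness jointly with accuracy at least $1-\varepsilon$;*

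*(b) the fitted non-marked model predicts aggressiveness with accuracy at most $\frac12+\varepsilon$.*

*Proof.* Put $\delta=\varepsilon/8$ and $\pi=(\frac12+\delta,\frac12-\delta)$. Let $X=(1,X_1)$ with $X_1$ a fair sign. Choose $\theta$ so that $r^1=1-\delta$ when $X_1=1$ and $r^1=\delta$ otherwise. Apply Theorem 3.1 with tolerance $\delta^2$, and take $\omega$ as in (ii).

By (i), $\bar E[\max_{i,k}p^{i,k}]\ge(1-\delta)(1-\delta^2)\ge1-2\delta$. Predicting with estimated ratios $\hat p$ loses at most $\bar E|\hat p-p|_1$ in accuracy. For the marked model this tends to zero in probability, by Theorem 3.1 of Muni Toke and Yoshida (2020b). This proves (a).

The model $P_\omega$ is built from an independently marked Poisson process (Section A.2), so it is ergodic. The function $\log\tilde p^{i,k}$ is Lipschitz in $\tilde\vartheta$ with the integrable constant $2|\varphi|$. Hence $T^{-1}\tilde{\mathbb H}_T\to-\mathcal L$ almost surely, uniformly on compact sets. The fitted $\tilde p$ therefore satisfies the hypothesis of (3.3) for large $T$, and $\bar E|\tilde p-\bar p|_1\le\delta^2$.

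The largest coordinate of $\bar p$ has mark $0$ and exceeds the others by at least $\delta$. By Markov's inequality, the predicted mark is $0$ with probability at least $1-\delta$. By (i), the true mark is $0$ with probability at most $\frac12+\delta+\delta^2$. The accuracy is thus at most $\frac12+3\delta$. ∎

**Remark 2.** If the dictionary contains $Y$, the failure in (b) is caused by the likelihood fit. For large $a$, the scores $a\,\theta^i\cdot x+\rho^{i,k}\cdot y^i$ select the likelier side and then its likelier mark, as in the simulation of tree classifiers by Daniely et al. (2012). The non-marked model then contains a predictor of accuracy at least $1-\varepsilon$, which quasi-maximum likelihood does not select.

These are worst-case results for large $d$. We do not claim that they explain the size of the gap measured on Euronext data.

## Appendix A. Proof of Theorem 3.1

Let $L\ge16K$ be an integer, to be taken large, and put
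$$
\eta=L^{-1/2},\qquad h=\lceil B^{-1}\log L\rceil,\qquad n=\lfloor d/(2K)\rfloor,\qquad z_j=h(L+1+L^2j^2).
$$
Since $B\le1$, we have $L\le e^{Bh}\le eL$. Let $D$ be the largest integer with $z_D\le n$. There is $c_L>0$, depending only on $L$ and $K$, such that
$$
D\ge c_L\sqrt{Bd}\qquad\text{whenever } Bd\ge1/c_L. \tag{A.1}
$$
We assume $Bd\ge1/c_L$ from now on. In this appendix, $C$ denotes constants that depend only on $I,K,\theta,\pi$ and the law of $X$. In particular they do not depend on $L$.

### A.1 Levels

The mark probabilities of each type will depend on a vector of *levels* $s\in\{0,\dots,n\}^{\mathbb K}$. We write $s_{-k}$ for $s$ without its $k$-th coordinate.

Draw a length $\tau$ uniformly from $\{1,\dots,L\}$, and then a word $\kappa_1\cdots\kappa_\tau$ of independent letters with law $\pi$. Put
$$
s_k=h\max\{a\le\tau:\kappa_a=k\},\qquad\max\emptyset=0.
$$
Let $M$ be the law of $s$ and $M_{-k}$ the law of $s_{-k}$. The *leader* $k^*(s)=\kappa_\tau$ has law $\pi$, and its level exceeds all others by at least $h$. The construction is in the spirit of the paradox of cards bearing consecutive numbers (Littlewood, 1953). Define the signed measure
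$$
A_k(s)=M(s)\big(1_{\{k^*(s)=k\}}-\pi^k\big).
$$

**Lemma A.1.** *For each $k$ one can write $A_k=C_k+\Psi_k$, where:*

*(a) $C_k$ is carried by $\{s: s_k>\max_{l\ne k}s_l\}$, and $\sum_s|C_k(s)|\le22/L$;*

*(b) for every $s_{-k}$ and every polynomial $P$ of degree at most $D$,*
$$
\sum_{s_k}\Psi_k(s)P(s_k)=0,\qquad\sum_{s_k}|\Psi_k(s)|\le3M_{-k}(s_{-k}).
$$

*Proof.* Let $F$ be a function of $s_{-k}$ with $|F|\le1$. For $0\le a\le L$, let $F_a$ be its mean for a random word of length $a$. Appending the letter $k$ to a word leaves $s_{-k}$ unchanged, so
$$
\sum_sA_k(s)F(s_{-k})=\frac{\pi^k}L\sum_{a=1}^L(F_{a-1}-F_a)=\frac{\pi^k}L(F_0-F_L).
$$
It follows that
$$
\sum_{s_{-k}}\Big|\sum_{s_k}A_k(s)\Big|\le\frac2L. \tag{A.2}
$$

Let $g_0,\dots,g_D$ be the Lagrange polynomials for the nodes $z_0,\dots,z_D$. Nodes at squares are a standard device; see Špalek (2008). For $z\in[0,hL]$, put $a=(z_0-z)/(hL^2)\in(0,2/L]$. For $j\ge1$,
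$$
|g_j(z)|=\frac a{j^2}\prod_{\substack{1\le l\le D\\ l\ne j}}\frac{l^2+a}{|l^2-j^2|}
\le\frac a{j^2}\,e^{2a}\,\frac{2(D!)^2}{(D-j)!\,(D+j)!}\le\frac{2ae^{2a}}{j^2}.
$$
Since $a\le1/16$, the sum over $j\ge1$ is at most $5a$. As $\sum_jg_j=1$, we obtain
$$
|g_0(z)-1|+\sum_{j\ge1}|g_j(z)|\le\frac{20}L. \tag{A.3}
$$

Define $C_k$ on the points whose $k$-th coordinate is a node by
$$
C_k(z_j,s_{-k})=\sum_{s_k}A_k(s)\,g_j(s_k).
$$
Under $M$, all levels are at most $hL<z_0$. Together with (A.2) and (A.3), this gives (a). The identity in (b) is Lagrange's formula. The inequality in (b) follows from $|A_k|\le M$ and $\sum_j|g_j|\le2$ on $[0,hL]$. ∎

Choose a probability $Q_k$ with $|C_k|\le(22/L)Q_k$. Let $Q_k'$ be the law under which $s_k$ is Binomial$(n,\frac12)$ and independent of $s_{-k}\sim M_{-k}$. The law of the levels will be
$$
Q=(1-2\eta)M+\frac\eta K\sum_{k}(Q_k+Q'_k).
$$

### A.2 The models $P_\omega$

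Split $y^i\in\{-1,1\}^d$ into $K$ blocks $y^{i,k}$ of $n$ pairs each, and $d-2nK$ spare coordinates. A *pattern* is a list $(j_b,\sigma_b)_{b\le n}$ with $j_b\in\{1,2\}$ and $\sigma_b\in\{-1,1\}$. The level of a block $(y_{b,j})$ for this pattern is
$$
\#\{b:\sigma_by_{b,j_b}=1\}=\frac n2+\frac12\sum_b\sigma_by_{b,j_b}.
$$
Let $\nu$ be the uniform law on a block. Let $\nu_z$ be $\nu$ conditioned on level $z$; it depends on the pattern. Two facts are immediate:

- for a fixed pattern, mixing $\nu_z$ over a Binomial$(n,\frac12)$ level gives $\nu$;
- for a fixed level, averaging $\nu_z$ over all patterns gives $\nu$.

The index $\omega=(\omega^{i,k})$ consists of one pattern for each block. Given $\omega$, draw the vectors $y^i$ independently, as follows. First draw $s\sim Q$. Then draw the blocks $y^{i,k}\sim\nu_{s_k}$ independently, and let the spare coordinates be independent fair signs. With $s$ the levels of $y^i$, set
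$$
q_i^k=\frac{e^{Bs_k}}{\sum_le^{Bs_l}}.
$$
This has the form required in Section 2, with $\rho^{i,k}\cdot y^i=B(s_k-s_0)$. All coefficients lie in $\{0,\pm B/2\}$. With $\gamma_L=K^{-1}(eL)^{-L}$, we have
$$
\begin{aligned}
q_i^{k^*}&\ge1-K/L&&\text{on the support of }M,\\
q_i^k&\ge1/K&&\text{on the support of }C_k,\\
q_i^k&\ge\gamma_L&&\text{on the supports of }M\text{ and }Q_k'.
\end{aligned}\tag{A.4}
$$

Let the event times $(t_a)$ form a Poisson process of rate one on $\mathbb R$. On each interval $(t_{a-1},t_a]$, let $X$ and $Y$ be constant. They are drawn afresh and independently, $X$ from its prescribed law and $Y$ as above. The event at $t_a$ then receives a label with probabilities (2.1). This defines $P_\omega$. It is a marked ratio model with $\vartheta=\theta$, $\lambda_0=1/\sum_i\exp(\theta^i\cdot X)$ and $\Lambda=1$.

The process $(\lambda_0,X,Y)$ is stationary, takes finitely many values, and is redrawn at rate one. So [M1] holds, and [M2] holds with exponential decay. Each information matrix in [M3] is the expectation of a positively weighted tensor product of a nonsingular multinomial covariance matrix with $XX^\top$ or $Y^i(Y^i)^\top$. On bounded parameter sets it is therefore enough that $E[Y^i(Y^i)^\top]$ be invertible. Suppose that $u\cdot Y^i=0$ almost surely. Under the component $Q'_k$, block $k$ is uniform and independent of the other coordinates, so $u$ vanishes on that block. The same argument applies to the spare coordinates, and [M3] follows.

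The labels are independent, and their law depends only on $Q$, $\theta$ and the law of $X$. The current $Y(0)$ is independent of all event times and of all earlier labels. Consequently, **under $\bar E$, $y$ is independent of $(x,w)$, and the law of $(x,w)$ does not depend on $\omega$.**

For a signed measure $S$ on levels, let $E^i_S$ be the integral obtained from $\bar E$ by replacing $Q$ with $S$ for type $i$ only. Let $E^\circ$ be obtained by replacing $Q$ with $M$ for all types. For $g\ge0$,
$$
\bar E[g]\ge(1-2\eta)E^i_M[g]\ge(1-2\eta)^IE^\circ[g],\qquad
\bar E[g]\ge\frac\eta K\big(E^i_{Q_k}[g]+E^i_{Q'_k}[g]\big). \tag{A.5}
$$

### A.3 Averaging over patterns

We write Av for the uniform average over patterns. The next lemma is the spectral computation behind the pattern matrix method of Sherstov (2011).

**Lemma A.2.** *Let $\psi$ be a signed measure on $\{0,\dots,n\}$ that annihilates the polynomials of degree at most $D$. For every function $f$ on a block,*
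$$
\operatorname{Av}\Big|\sum_z\psi(z)\,\nu_z(f)\Big|\le2^{-D/2}\,\nu(f^2)^{1/2}\sum_z|\psi(z)|.
$$

*Proof.* Expand $f=\sum_U\hat f(U)\prod_{(b,j)\in U}y_{b,j}$. For $S\subset\{1,\dots,n\}$, let $U_S=\{(b,j_b):b\in S\}$. Under $\nu_z$, the unselected coordinates are independent fair signs, so
$$
\nu_z(f)=\sum_S\hat f(U_S)\,\chi_S(z)\prod_{b\in S}\sigma_b .
$$
Here $\chi_S(z)$ is the mean of $\prod_{b\in S}\zeta_b$ over the $\zeta\in\{-1,1\}^n$ with exactly $z$ positive entries. It is bounded by $1$. It is also a polynomial of degree at most $|S|$ in $z$, because $a$ prescribed entries are all positive with probability $\binom za/\binom na$. Only the sets with $|S|>D$ therefore survive integration against $\psi$.

The products $\prod_{b\in S}\sigma_b$ are orthonormal. A given set $U$ equals some $U_S$ with probability at most $2^{-|U|}$ over the choice of $(j_b)$. The mean square is thus at most $(\sum|\psi|)^2\,2^{-D}\sum_U\hat f(U)^2$. Parseval's identity and the Cauchy–Schwarz inequality complete the proof. ∎

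Now fix a dictionary, and let $m'=m+\dim X$ be the dimension of $\varphi$. Since $\varphi$ may be very unevenly distributed, we first remove a small set of states. The use of Auerbach bases for this purpose is familiar from $\ell_1$ regression (Dasgupta et al., 2009).

A *slice* for the block $(i,k)$ is obtained by fixing all coordinates of $\xi$ outside that block. On a slice, the components of $\varphi$ span a space $V$ of dimension at most $m'$. Put
$$
\Sigma_{i,k}(\xi)=\sup_{u\in V\setminus\{0\}}\frac{|u(y^{i,k})|}{\nu(|u|)},\qquad
G=\{\xi:\Sigma_{i,k}(\xi)\le m'L\text{ for all }i,k\}.
$$
The supremum can be taken over rational coefficients, so $G$ is measurable. It does not depend on $\omega$.

If $(f_a)$ is an Auerbach basis of $V\subset L^1(\nu)$ (Appendix C), then $\Sigma_{i,k}\le\sum_a|f_a|$. So $\nu(\Sigma_{i,k})\le m'$ on every slice. After averaging $E^\circ$ over $\omega$, the vector $y$ is uniform and independent of $(x,w)$. Hence $\operatorname{Av}E^\circ[1_{G^c}]\le IK/L$. By Markov's inequality, outside a proportion $\eta$ of the $\omega$,
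$$
E^\circ[1_{G^c}]\le IK\eta. \tag{A.6}
$$

For each type $i$, choose another type $i'\ne i$. Let $\mathcal V_i$ be the span of the $Km'$ functions $r^iq_{i'}^l\varphi_j$, with $l\in\mathbb K$ and $j\le m'$. Put
$$
\|v\|_{i,k}=E^i_{Q'_k}[|v|],\qquad
e_{i,k}(\omega)=\sup\big\{|E^i_{\Psi_k}[v1_G]|:\ v\in\mathcal V_i,\ \|v\|_{i,k}\le1\big\}.
$$

**Lemma A.3.** $\operatorname{Av}e_{i,k}\le3K\sqrt L\,(m')^{3/2}\,2^{-D/2}$.

*Proof.* Fix all patterns except $\omega^{i,k}$. The space $\mathcal V_i$ does not depend on $\omega^{i,k}$. Neither does $\|\cdot\|_{i,k}$, because under $Q_k'$ the block $(i,k)$ is uniform and independent of the rest. Since $\Psi_k$ is absolutely continuous with respect to $Q'_k$, we may identify functions whose difference has norm zero. Take an Auerbach basis $(f_a)$ of the subspace of functions of finite norm, chosen independently of $\omega^{i,k}$. It has at most $Km'$ elements, and
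$$
e_{i,k}\le\sum_a\big|E^i_{\Psi_k}[f_a1_G]\big|.
$$

Let $\Pi_{s_{-k}}$ be the law of the coordinates outside the block, given the other levels $s_{-k}$ of type $i$. It does not involve $\omega^{i,k}$, and
$$
E^i_{\Psi_k}[f_a1_G]=\sum_{s_{-k}}\int\Big(\sum_{s_k}\Psi_k(s)\,\nu_{s_k}(f_a1_G)\Big)\,d\Pi_{s_{-k}}.
$$
The functions $r^i$ and $q^l_{i'}$ are constant on a slice, so the restriction of $f_a$ belongs to $V$. By the definition of $G$,
$$
\nu(f_a^21_G)\le m'L\,\nu(|f_a|)^2 .
$$
Lemmas A.1(b) and A.2, applied on each slice, give
$$
\operatorname{Av}\big|E^i_{\Psi_k}[f_a1_G]\big|\le3\sqrt{m'L}\,2^{-D/2}\sum_{s_{-k}}M_{-k}(s_{-k})\int\nu(|f_a|)\,d\Pi_{s_{-k}}.
$$
The last sum equals $\|f_a\|_{i,k}=1$. Summing over $a$ and averaging over the other patterns proves the lemma. ∎

Suppose that
$$
m'\le2^{D/6}\qquad\text{and}\qquad3IK^2\sqrt L\,2^{-D/4}\le\eta^3\gamma_L. \tag{A.7}
$$
Then $\operatorname{Av}\sum_{i,k}e_{i,k}\le\eta^3\gamma_L$. So, outside a proportion $\eta$ of the $\omega$,
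$$
e_{i,k}(\omega)\le\eta^2\gamma_L\qquad\text{for all }i,k. \tag{A.8}
$$

### A.4 Proof of Theorem 3.1

Assume (A.7), and fix $\omega$ satisfying (A.6) and (A.8). Let $\tilde p$ be of the form (2.2). We may assume that $\mathcal L=\mathcal L(\tilde p)$ is finite. Write $\ell=-\sum_{i,k}p^{i,k}\log\tilde p^{i,k}\ge0$, so that $\mathcal L=\bar E[\ell]$. Define
$$
v_{i,k}=r^i\Big(\log\tilde p^{i,k}-\sum_lq_{i'}^l\log\tilde p^{i',l}\Big)
=\sum_lr^iq_{i'}^l\,(\tilde\vartheta^{i,k}-\tilde\vartheta^{i',l})\cdot\varphi .
$$
The second expression shows that $v_{i,k}\in\mathcal V_i$. All the logarithms are nonpositive, and the ratios $r^i,r^{i'}$ are bounded below. The first expression therefore gives
$$
|v_{i,k}|\le C\,\ell/q_i^k. \tag{A.9}
$$

By (A.4), (A.5) and the choice of $Q_k$,
$$
\big|E^i_{C_k}[v_{i,k}1_G]\big|\le\frac CL\,E^i_{Q_k}[\ell]\le\frac{C}{L\eta}\,\mathcal L=C\eta\,\mathcal L .
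$$
In the same way $\|v_{i,k}\|_{i,k}\le C\mathcal L/(\eta\gamma_L)$. By (A.8), this gives $|E^i_{\Psi_k}[v_{i,k}1_G]|\le C\eta\mathcal L$. Adding the two bounds,
$$
\Big|E^i_M\big[1_G\big(1_{\{k^*=k\}}-\pi^k\big)v_{i,k}\big]\Big|=\big|E^i_{A_k}[v_{i,k}1_G]\big|\le C\eta\,\mathcal L, \tag{A.10}
$$
where $k^*$ is the leader for type $i$.

Keep only the leader's term for each type in $\ell$. By (A.4) and (A.5),
$$
\mathcal L\ge(1-2\eta)(1-K/L)\sum_iE^i_M\big[-1_G\,r^i\log\tilde p^{i,k^*}\big]. \tag{A.11}
$$
The coefficients $1_{\{k^*=k\}}-\pi^k$ sum to zero over $k$, so
$$
-r^i\log\tilde p^{i,k^*}=-\sum_k\bar p^{i,k}\log\tilde p^{i,k}-\sum_k\big(1_{\{k^*=k\}}-\pi^k\big)v_{i,k}.
$$
All these terms are integrable under $E^i_M$, by (A.4) and $\mathcal L<\infty$. The first term on the right is nonnegative. By (A.5) and (A.10), the sum in (A.11) is therefore at least
$$
(1-2\eta)^{I-1}E^\circ\big[1_G\big(H(\bar p)+\mathrm{KL}(\bar p\|\tilde p)\big)\big]-C\eta\,\mathcal L .
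$$
Put $H_r=\bar E[H(r(x))]$, and note that $H(\bar p)=H(r(x))+H(\pi)\le\log(IK)$. Take $L$ so large that $(1-2\eta)^I(1-K/L)\ge\frac12$. Using (A.6), we obtain
$$
(1+C\eta)\,\mathcal L(\tilde p)\ge H_r+H(\pi)-C\eta+\tfrac12E^\circ\big[1_G\,\mathrm{KL}(\bar p\|\tilde p)\big]. \tag{A.12}
$$

It remains to evaluate $p$ and $\bar p$. On the support of $M$ we have $|q_i^k-1_{\{k^*=k\}}|\le K/L$, and so $H(q_i)\le C(\log L)/L\le C\eta$. The other components of $Q$ have total weight $2\eta$. Hence, for every $\omega$,
$$
\bar E\big[\max_lq_i^l\big]\ge1-C\eta,\qquad\big|\bar E[q_i^k]-\pi^k\big|\le C\eta. \tag{A.13}
$$
Since $x$ and $y$ are independent, we also have
$$
\mathcal L(p)\le H_r+C\eta,\qquad\mathcal L(\bar p)\le H_r+H(\pi)+C\eta. \tag{A.14}
$$
Now (A.12) and (A.14) give $\mathcal D(\tilde p)\ge H(\pi)-C\eta$.

If $\mathcal L(\tilde p)\le\mathcal L(\bar p)+\eta$, they also give $E^\circ[1_G\mathrm{KL}(\bar p\|\tilde p)]\le C\eta$. By (A.5) and (A.6), the difference $\bar E[\,\cdot\,]-(1-2\eta)^IE^\circ[1_G\,\cdot\,]$ is a positive measure of mass at most $C\eta$. Pinsker's inequality then yields $\bar E|\tilde p-\bar p|_1\le C\sqrt\eta$.

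Finally, choose $L$ so large that $2\eta$ and all the error terms above are at most $\varepsilon$. By (A.1), we can then choose $c\le\min(\eta,c_L)$ so small that $Bd\ge1/c$ and $m\le\exp(c\sqrt{Bd})$ imply (A.7). The family $(P_\omega)$ does not depend on the dictionary, and (A.6) and (A.8) hold together for a proportion at least $1-2\eta$ of the $\omega$. This proves (ii). Part (i) follows from Section A.2 and (A.13). ∎

## Appendix B. Proof of Theorem 3.2

Let $J=K-1$. For $u\in\mathbb R^J$, put
$$
f(u)=\log\Big(1+\sum_{l=1}^Je^{-u_l}\Big),\qquad\mu(u)=\max(0,-u_1,\dots,-u_J).
$$
Then $\mu\le f\le\mu+\log K$. If $u$ lists the differences $(\rho^{i,k}-\rho^{i,l})\cdot y^i$ for $l\ne k$, then $q_i^k=e^{-f(u)}$. We approximate $f$ by exponentials, the exponentials by polynomials, and the polynomials by a fixed dictionary.

### B.1 Exponential sums

**Lemma B.1.** *For $\gamma>0$ there are a finite set $\mathcal A\subset\{\beta\in[0,\infty)^J:|\beta|_1\le\frac13\}$, containing the vectors $\mathbf e_l/3$, and a function $F(u)=\sum_{\beta\in\mathcal A}a_\beta e^{-\beta\cdot u}$ such that*
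$$
f\le F\le f+(K+1)\gamma e^{\mu/3}.
$$

*Proof.* We work on the locally compact space $(-\infty,+\infty]^J$, in which the sets $\{\mu\le A\}$ are compact. Extend $e^{-\beta\cdot u}$ by continuity, omitting the factors with $\beta_l=0$. The function $fe^{-\mu/3}$ belongs to $C_0$. So do the functions $e^{-\beta\cdot u}e^{-\mu/3}$ with $\beta\ge0$ and $|\beta|_1<\frac13$. We claim that the latter span a dense subspace.

Otherwise a nonzero finite signed measure $\sigma$ annihilates them. For $S\subset\{1,\dots,J\}$, let $\sigma_S$ be the restriction of $e^{-\mu/3}\sigma$ to the face where exactly the coordinates in $S$ are finite. Take $S$ maximal for inclusion with $\sigma_S\ne0$. If $\beta$ has support exactly $S$, then $e^{-\beta\cdot u}$ vanishes on every face whose index set does not contain $S$. Hence $\int e^{-\beta\cdot u}d\sigma_S=0$ for all such $\beta$ with $|\beta|_1<\frac13$.

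If $S=\emptyset$, the face is a point, and so $\sigma_S=0$. Otherwise the Laplace transform of $\sigma_S$ converges absolutely and vanishes on an open subset of $\mathbb R^S$. Analytic continuation and uniqueness of Fourier transforms again give $\sigma_S=0$. This contradiction proves the claim.

Choose a finite combination $F_0$ of the exponentials with $|F_0-f|\le\gamma e^{\mu/3}$. Since $e^{\mu/3}\le1+\sum_le^{-u_l/3}\le Ke^{\mu/3}$, the function $F=F_0+\gamma(1+\sum_le^{-u_l/3})$ has the required property. ∎

### B.2 Polynomials

We truncate a random-walk Chebyshev expansion, as in Sachdeva and Vishnoi (2014), and keep track of its behavior on the negative axis.

**Lemma B.2.** *For $A,\delta>0$ there is $\kappa>0$ such that, for every $R\ge1$, some polynomial $P$ of degree at most $D=\lceil\kappa\sqrt R\rceil$ satisfies:*

*(a) $|P(z)-e^{-z}|\le\delta$ on $[-A,R]$;*

*(b) $|P(z)|\le\max(1,e^{-z})$ for $z\le R$, and $P$ is nonincreasing on $(-\infty,0]$;*

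*(c) as a polynomial in $z/R$, $P$ has coefficients whose absolute values sum to at most $4^D$.*

*Proof.* Let $S$ be the difference of two independent Poisson variables of mean $R/2$. Then $E[\cosh(aS)]=\exp(R(\cosh a-1))$ for all complex $a$. With $T_j$ the Chebyshev polynomials, this reads $e^{-z}=E[T_{|S|}(1-z/R)]$. Put
$$
P(z)=E\big[T_{|S|}(1-z/R)\,1_{\{|S|\le D\}}\big].
$$
Each $T_j$ is bounded by $1$ on $[-1,1]$, and is positive and nondecreasing on $[1,\infty)$. This gives (b). The polynomial $T_j(1-t)$ has only positive roots, so its coefficients alternate in sign. Their absolute values sum to $T_j(2)\le4^j$, which gives (c).

For $z\in[-A,R]$ we have $|T_j(1-z/R)|\le\exp(j\sqrt{2A/R})$, because $\cosh a\ge1+a^2/2$. With $b=1+\sqrt{2A}$, it follows that
$$
|P(z)-e^{-z}|\le e^{-D/\sqrt R}\,E\big[e^{b|S|/\sqrt R}\big]\le2e^{-\kappa}\exp\big(R(\cosh(b/\sqrt R)-1)\big)\le2e^{-\kappa}e^{\cosh b-1}.
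$$
This gives (a) for large $\kappa$. ∎

### B.3 Proof of Theorem 3.2

Put $R=2Bd$ and $\gamma=\varepsilon/((K+1)(K+3))$. Take $F$ from Lemma B.1, and let $a=1+\sum_\beta|a_\beta|$. Choose $A>0$ so large that
$$
ae^{-A/3}\le\gamma,\qquad ab-\frac{\gamma b^2}{|\mathcal A|}\le\log\gamma\quad\text{for all }b\ge e^{A/3}-1.
$$
Take $P$ from Lemma B.2 with $\delta=\gamma/a$. The numbers $a$, $A$ and $\kappa$ depend only on $K$ and $\varepsilon$. Define
$$
U(u)=-\sum_{\beta\in\mathcal A}a_\beta P(\beta\cdot u)-\frac\gamma{|\mathcal A|}\sum_{\beta\in\mathcal A}P(\beta\cdot u)^2 .
$$
We claim that, for $u\in[-R,R]^J$ and $q=e^{-f(u)}$,
$$
q(\log q-U)\le(K+3)\gamma,\qquad e^U\le e^\gamma q+\gamma. \tag{B.1}
$$
Note that $q\le e^{-\mu}$ and $-\mu/3\le\beta\cdot u\le R$. In particular $|P(\beta\cdot u)|\le e^{\mu/3}$.

If $\mu\le A$, the first sum in $U$ is within $\gamma$ of $F$. Hence $U\le-f+\gamma$ and
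$$
-U\le F+\gamma+\gamma e^{2\mu/3}\le f+(K+3)\gamma e^\mu,
$$
which gives (B.1).

If $\mu>A$, let $b=\max_\beta|P(\beta\cdot u)|$. Since $\mathcal A$ contains the vectors $\mathbf e_l/3$,
$$
b\ge P(-\mu/3)\ge P(-A/3)\ge e^{A/3}-1.
$$
Therefore $U\le ab-\gamma b^2/|\mathcal A|\le\log\gamma$. Also $q(\log q-U)\le e^{-\mu}ae^{2\mu/3}\le\gamma$. This proves (B.1).

Let $U_{i,k}(y^i)$ be $U$ evaluated at $u=((\rho^{i,k}-\rho^{i,l})\cdot y^i)_{l\ne k}\in[-R,R]^J$. Let $p'$ be the probability vector proportional to $\exp(\theta^i\cdot x+U_{i,k})$. By (B.1),
$$
\mathrm{KL}(p\|p')=\sum_{i,k}r^iq_i^k(\log q_i^k-U_{i,k})+\log\sum_{i,k}r^ie^{U_{i,k}}\le K(K+3)\gamma+(K+1)\gamma=\varepsilon-2\gamma.
$$
Changing each $U_{i,k}$ by at most $\gamma$ changes this divergence by at most $2\gamma$. It remains to approximate every $U_{i,k}$ uniformly within $\gamma$ by a dictionary that does not depend on $\rho$. We use dimension reduction, as in Lee and Shraibman (2009).

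Write $\beta\cdot u/R=v\cdot\hat y$, where $\hat y=y^i/\sqrt d$. Both $v$ and $\hat y$ lie in the Euclidean unit ball. By Lemma B.2(c), $U_{i,k}$ is a linear combination of functions $(v\cdot\hat y)^j$ with $j\le2D$, and the absolute values of its coefficients sum to at most $a16^D$.

Put $\delta'=\gamma/(3a16^D)$. Choose a $\delta'/(2D)$-net of the unit ball with at most $(6D/\delta')^d$ points, and write $[v]$ for a nearest point of the net, with ties broken by a fixed order. Then
$$
\big|(v\cdot\hat y)^j-([v]\cdot[\hat y])^j\big|\le2\delta'.
$$
Apply the Johnson–Lindenstrauss lemma (Appendix C) to the $j$-th tensor powers of the net points. It gives a linear map $\Phi_j$ into a space of dimension $O(\delta'^{-2}d\log(6D/\delta'))$ such that
$$
\big|(v\cdot\hat y)^j-\Phi_j([v]^{\otimes j})\cdot\Phi_j([\hat y]^{\otimes j})\big|\le3\delta'
$$
for all $v$ and $\hat y$ in the unit ball.

Take as dictionary the coordinates of $\Phi_j([y^i/\sqrt d]^{\otimes j})$, for $i\in\mathbb I$ and $0\le j\le2D$. They are bounded and do not depend on $\rho$. Every $U_{i,k}$ is within $3\delta'a16^D=\gamma$ of their span. Since $D=\lceil\kappa\sqrt{2Bd}\rceil$ and $Bd\ge1$, their number is at most $d\exp(C\sqrt{Bd})$, with $C$ depending only on $I$, $K$ and $\varepsilon$. ∎

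## Appendix C. Two classical facts

**Auerbach's lemma** (see Wojtaszczyk, 1991). Every finite-dimensional normed space has a basis $(f_a)$ of unit vectors such that each $v=\sum_ac_af_a$ satisfies $\max_a|c_a|\le\|v\|$.

**The Johnson–Lindenstrauss lemma** (Johnson and Lindenstrauss, 1984), in inner product form. There is an absolute constant $C_0$ with the following property. Let $\delta\in(0,1)$, and let $\mathcal S$ be a finite subset of a Euclidean unit ball. Then some linear map $\Phi$ into a Euclidean space of dimension at most $C_0\delta^{-2}\log(2|\mathcal S|)$ satisfies $|\Phi v\cdot\Phi v'-v\cdot v'|\le\delta$ for all $v,v'\in\mathcal S$.
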